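# On the Iteration Complexity of EM in Over-specified Gaussian Mixtures with Unknown Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the EM algorithm when a mixture of $k_*$ Gaussians in $\mathbb R^d$ is fitted with $k>k_*$ components and all weights, means and covariances are learned. With a learned variance, sharp rates were previously available for a symmetric two-component fit to a single Gaussian. We determine the worst-case local rates for all $k$, $k_*$ and $d$, with no separation assumption. Let $m$ be the largest number of fitted components that share one true component. The Kullback–Leibler error after $t$ iterations is $O(t^{-2m/(2m-1)})$ until it reaches order $1/n$. Hence EM estimates the means to within $O(n^{-1/(4m)})$ after $O(n^{1-1/(2m)})$ iterations. This holds for almost every division of the true weights among the fitted components, and for every division if $d=1$ or $k_*=1$. Near every division, we prove matching lower bounds on an open set of initializations that does not depend on $n$.

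## 1 INTRODUCTION

Let $X_1,\dots,X_n\in\mathbb R^d$ be independent observations with density
$$p_*(y)=\sum_{j=1}^{k_*}\pi_j^*f(y|\mu_j^*,\Sigma_j^*),$$
where $f(\cdot|\mu,\Sigma)$ is the Gaussian density with mean $\mu$ and covariance $\Sigma$. Since $k_*$ is rarely known, one often fits an *over-specified* model
$$p_\theta(y)=\sum_{i=1}^k\pi_if(y|\mu_i,\Sigma_i),\qquad \theta=(\pi_i,\mu_i,\Sigma_i)_{i=1}^k,\quad k>k_*.$$

**Universal assumptions.** The true weights are positive, the true covariances are positive definite, and the pairs $(\mu_j^*,\Sigma_j^*)$ are distinct. The true components may overlap heavily. We hold $p_*$ and $k$ fixed as $n$ grows.

**The EM algorithm.** Write $P_n$ for the sample average and $\gamma_i=\pi_if(\cdot|\mu_i,\Sigma_i)/p_\theta$. One step of EM [7] maps $\theta$ to $\theta^+$, where
$$\pi_i^+=P_n\gamma_i,\qquad \mu_i^+=\frac{P_n[\gamma_iX]}{\pi_i^+},\qquad \Sigma_i^+=\frac{P_n[\gamma_i(X-\mu_i^+)(X-\mu_i^+)^\top]}{\pi_i^+}.\tag{1}$$
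The iterates are $\theta^0,\theta^1,\dots$. The case $n=\infty$ is population EM, in which $P_n$ is the expectation $P_*$ under $p_*$. We ask how many steps of (1) are needed to reach statistical accuracy.

**Challenge discussion.** EM converges locally at a geometric rate in well-separated, correctly specified mixtures [4]. Dwivedi et al. [9, 10] showed that over-specification destroys this behavior. They fit a single Gaussian by two equally weighted components with opposite means. With known variance, EM takes about $n^{1/2}$ steps and has error about $n^{-1/4}$ [9]. With one learned scalar variance, these orders become $n^{3/4}$ and $n^{-1/8}$ for $d=1$, and are unchanged for $d\ge2$ [10].

Later work allows many components but keeps the covariances known. It proves global convergence of gradient EM [19, 22] and designs faster local methods [18]. To our knowledge, sharp rates for the unconstrained update (1) have remained open.

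The statistical side is better understood. Ho and Nguyen [11] showed that the rate of the maximum likelihood estimator is governed by a polynomial system arising from the heat equation. Zhang and Zhang [21] recently found the exact order of that system. Three obstacles separate these results from a theory of EM:

- The weights are free unknowns in that system, whereas EM barely moves them near the truth. We need the order of the system for *prescribed* weights.
- A lower bound on the excess loss does not by itself bound the gradient from below.
- Near the statistical radius, a slow population step has size about $n^{-1+1/(4m)}$. This is far below the $n^{-1/2}$ gap between the sample and population updates, so comparing the two updates in norm is too crude.

| Result | Fitted model | Error of the means | Iterations |
|---|---|---|---|
| [9] | $k_*=1$, $k=2$, symmetric, known variance | $n^{-1/4}$ | $n^{1/2}$ |
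| [10], $d=1$ | as above, one learned variance | $n^{-1/8}$ | $n^{3/4}$ |
| [10], $d\ge2$ | as above, one learned variance | $n^{-1/4}$ | $n^{1/2}$ |
| Theorems 1 and 2 | any $k_*,k,d$, all parameters learned | $n^{-1/(4m)}$ | $n^{1-1/(2m)}$ |

*Table 1: Rates of over-specified EM. Lower-order factors are omitted in the first three rows. The last row has none.*

**Contribution.** We analyze EM near a parameter at which each true component is shared by one or more fitted components, the largest such group having size $m$.

**1. Upper bound.** From every start in a fixed neighborhood, the Kullback–Leibler error is $O(t^{-2m/(2m-1)}+1/n)$ for $t\le cn$. We require a regularity condition, and prove that it holds for almost all weights, and for all weights if $d=1$ or $k_*=1$.

**2. Lower bound.** Every neighborhood contains an open set of starts from which the error is of exact order $t^{-2m/(2m-1)}$ up to time $cn^{1-1/(2m)}$. No regularity condition is needed. Since $m$ can equal $k-k_*+1$, the exponent of the iteration count tends to one as surplus components are added.

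**Organization.** Section 2 sets up the local algebra. Section 3 states the rates and outlines the arguments, and Section 4 concludes. Full proofs are in the supplementary material.

**Notation.** We write $[k]=\{1,\dots,k\}$ and use $|\cdot|$ for the Euclidean or Frobenius norm. For a multi-index, $|\alpha|$ is its total degree. We abbreviate $\mathrm{KL}(\theta)=P_*\log(p_*/p_\theta)$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line. They never depend on $n$, $t$ or the failure probability $\delta$.

## 2 BACKGROUND

**Definition 1 (Split point).** A *split point* is a parameter $\bar\theta$ with positive weights such that $p_{\bar\theta}=p_*$.

By identifiability, a split point partitions $[k]$ into nonempty cells $\mathcal A_1,\dots,\mathcal A_{k_*}$, where the components in $\mathcal A_j$ equal $(\mu_j^*,\Sigma_j^*)$. For $\theta$ near $\bar\theta$, these are the Voronoi cells of the true components. Put $m=\max_j|\mathcal A_j|\ge2$. For $i\in\mathcal A_j$, define
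$$w_i=\frac{\pi_i}{\sum_{l\in\mathcal A_j}\pi_l},\qquad b_j=\sum_{l\in\mathcal A_j}\pi_l-\pi_j^*,\qquad a_i=\mu_i-\mu_j^*,\qquad B_i=\Sigma_i-\Sigma_j^*.$$
We use the coordinates $\theta=(w,x)$, with $x=(b,a,B)$. Here $w$ ranges over a product $W$ of open simplices, and $x$ lies in a linear space. The split points with these cells are the points $(w,0)$.

Parameter error is measured by a Voronoi loss of the type introduced by Manole and Ho [15]:
$$\mathcal D(\theta)=\sum_j|b_j|+\sum_{j:|\mathcal A_j|=1}\sum_{i\in\mathcal A_j}\big(|a_i|+|B_i|\big)+\sum_{j:|\mathcal A_j|>1}\sum_{i\in\mathcal A_j}\big(|a_i|^{2|\mathcal A_j|}+|B_i|^{|\mathcal A_j|}\big).$$

**System of polynomial equations.** For real $a,v$, define $H_l$ by $e^{az+vz^2/2}=\sum_{l\ge0}H_l(a,v)z^l$. Given weights $w_1,\dots,w_q>0$ and real pairs $(a_i,v_i)_{i\le q}$, set
$$E_l=\sum_{i=1}^qw_iH_l(a_i,v_i).$$

**Proposition 1.** *For every choice of positive weights, the following hold.*

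*(a) If the pairs $(a_i,v_i)$ take exactly $q'$ distinct values, the Jacobian of $(E_1,\dots,E_{2q'})$ with respect to $(a,v)$ has rank $2q'$.*

*(b) The system $E_1=\dots=E_{2q}=0$ has only the zero solution.*

*(c) If $q\ge2$, the system $E_1=\dots=E_{2q-1}=0$ has a solution with $a\ne0$.*

Part (b), and part (c) for the Gauss–Hermite weights, are in [21]. We need (c) for arbitrary weights. Appendix B.1 derives both parts from (a).

**Example 1.** Take three equal weights, $a=(-1,0,1)$, $v_1=v_3=\sqrt2/3-1$ and $v_2=-2\sqrt2/3$. Then $E_1=\dots=E_5=0$. For small $s$, the mixture $\frac13\sum_if(\cdot|sa_i,1+s^2v_i)$ therefore shares five moments with the standard Gaussian.

**Moment map.** Let $R=2m+1$. For $j\in[k_*]$ and $|\alpha|\le R$, let $\Gamma_{j\alpha}(\theta)$ be the coefficient of $z^\alpha$ in
$$\sum_{i\in\mathcal A_j}\pi_i\exp\big(a_i^\top z+\tfrac12z^\top B_iz\big)-\pi_j^*,\qquad z\in\mathbb R^d.$$
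The map $\Gamma$ is polynomial in $(w,x)$ and vanishes at $x=0$. Define
$$S_{j\alpha}=\frac{\partial_\mu^\alpha f(\cdot|\mu_j^*,\Sigma_j^*)}{p_*},\qquad \langle g,g'\rangle_*=P_*[(g\cdot S)(g'\cdot S)],\qquad N(\theta)=\|\Gamma(\theta)\|_*.$$

**Proposition 2.** *The form $\langle\cdot,\cdot\rangle_*$ is an inner product. Near each split point,*
$$|x|^{2m}\lesssim\mathcal D(\theta)\lesssim N(\theta)\lesssim|x|.$$

Appendix B.2 contains the proof. We will also see that $\mathrm{KL}\asymp N^2$ near each split point.

## 3 CONVERGENCE RATES OF THE EM ALGORITHM

### 3.1 Upper Bound

Let $D$ denote the derivative in $x$, and define
$$\ell(\theta)=\inf\big\{|u|:\ \|D\Gamma(\theta)u-\Gamma(\theta)\|_*\le(1-1/R)\,N(\theta)\big\},\tag{2}$$
with $\inf\emptyset=\infty$. This is the length of the shortest move that removes, to first order, a fixed fraction of the moment error. We call a vector $u$ in (2) *admissible*.

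**Definition 2 (Regularity condition).** A split point is *regular* if $\ell\lesssim N^{1/(2m)}$ on a neighborhood of it.

**Proposition 3.** *If $d=1$ or $k_*=1$, every split point is regular. In general, $(w,0)$ is regular for all $w$ in an open subset of $W$ of full Lebesgue measure.*

The proof is given in Appendix B.3.

**Theorem 1.** *Let $\bar\theta$ be a regular split point. There are a neighborhood $U$ of $\bar\theta$ and constants $c,C$ with the following property. If $\delta\in(0,1)$ and $C/\delta\le n\le\infty$, then with probability at least $1-\delta$, for all $\theta^0\in U$ and $1\le t\le cn\delta$, the iterate $\theta^t$ is well defined and*
$$\mathrm{KL}(\theta^t)+\mathcal D(\theta^t)^2\le C\Big(t^{-\frac{2m}{2m-1}}+\frac1{n\delta}\Big).$$

We prove this in Appendix A.1. For fixed $\delta$, it has the following consequences.

**(i)** After order $n^{1-1/(2m)}$ steps, $\mathrm{KL}=O(1/n)$.

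**(ii)** At that time, a cell of size $q\ge2$ has mean error $O(n^{-1/(4q)})$ and covariance error $O(n^{-1/(2q)})$. Singleton cells and total cell weights have error $O(n^{-1/2})$. These are the exponents known for likelihood-based estimators [11, 15, 21].

**(iii)** For population EM, the bound holds at all times. In particular, the rate $O(t^{-2m/(2m-1)})$ applies to any trajectory that accumulates at a regular split point.

### 3.2 Lower Bound

**Theorem 2.** *Let $\bar\theta$ be any split point. Every neighborhood of $\bar\theta$ contains a nonempty open set $V$ for which there are constants $c,C$ with the following property. If $\delta\in(0,1)$ and $C/\delta\le n\le\infty$, then with probability at least $1-\delta$, for all $\theta^0\in V$ and $1\le t\le c(n\delta)^{1-1/(2m)}$,*
$$\mathrm{KL}(\theta^t)\asymp t^{-\frac{2m}{2m-1}},\qquad \max_j\max_{i\in\mathcal A_j}|\mu_i^t-\mu_j^*|\asymp t^{-\frac1{4m-2}}.$$

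Appendix A.2 gives the proof. Three observations follow.

**(i)** Suppose that $\theta^0$ is drawn, independently of the data, from an everywhere positive density. Apply the theorem with $m=k-k_*+1$ and $\delta=1/2$. For each fixed $A$, with probability bounded away from zero as $n\to\infty$, EM needs
$$\Omega\big(n^{1-\frac1{2(k-k_*+1)}}\big)$$
iterations to reach $\mathrm{KL}\le A/n$.

**(ii)** In the symmetric models, unequal weights restore geometric convergence [9], and passing to $d\ge2$ improves the exponents [10]. Neither change improves the worst case of the unconstrained update.

**(iii)** The proofs use the algorithm only through the two descent properties in Lemma 2. Both theorems therefore also hold for gradient EM, that is, gradient ascent on the average log-likelihood with a sufficiently small constant step size.

### 3.3 Proof Sketch

**Gradient inequality.** Up to a constant, the negative average log-likelihood $F$ is close to $N^2/2$. Along an admissible direction, its derivative has signal of order $N^2$ and noise of order only $N/\sqrt n$. Hence $|\nabla F|\gtrsim N^2/\ell$ whenever $N$ exceeds a large multiple of $n^{-1/2}$. Regularity turns this into a Łojasiewicz inequality, and Theorem 1 follows by the standard analysis of descent methods [1, 3].

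**Trapping.** The lower bound has three steps.

**Step 1.** By Proposition 1(c), the valley $\{N<K|x|^{2m}\}$ reaches the split point when $K$ is large, whatever the weights.

**Step 2.** Outside the valley, $\ell$ is at most a small multiple of $(N/K)^{1/(2m)}$. The gradient there is so large that an excursion from the valley is too short to reduce $|x|$ appreciably. Thus $N\lesssim|x|^{2m}$ persists.

**Step 3.** In $t$ steps, EM travels at most $C\sqrt{tF}$. Halving $|x|$ therefore takes at least $c|x|^{2-4m}$ steps.

## 4 CONCLUSION

The worst-case local iteration complexity of over-specified EM with learned covariances is of order $n^{1-1/(2m)}$ at regular split points. The exponent depends only on the size of the largest Voronoi cell. It does not depend on the dimension, the weights or the separation of the true components.

Our upper bound is local and its constants are not explicit. It does not cover limits at which a weight vanishes, or a possible null set of split points when both $d\ge2$ and $k_*\ge2$. The lower bound holds on an open set of initializations, and we do not know whether almost every nearby initialization is equally slow.

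---

# Supplementary Material

Appendix A derives the theorems from three lemmas. Appendix B proves the propositions and the lemmas.

We use the following standard facts about semialgebraic sets [5, 8].

- **(S1)** Sets defined by first-order formulas in polynomial inequalities are semialgebraic. Their boundaries have measure zero. In $\mathbb R$, they are finite unions of points and intervals.
- **(S2)** If $0$ lies in the closure of a semialgebraic set, there is a real analytic arc $x(s)$ with $x(0)=0$ that lies in the set for small $s>0$.
- **(S3)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S4)** In a semialgebraic family of functions of one variable, the domain of each function splits into a uniformly bounded number of points and open intervals, with the function $C^1$ and monotone on each interval.

By (S1), if countably many semialgebraic sets cover $W$, then the union of their interiors has full measure in $W$.

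## A PROOF OF MAIN RESULTS

Put
$$r=2m,\qquad \varepsilon=(n\delta)^{-1/2},\qquad F(\theta)=-P_n\log(p_\theta/p_*).$$
When $n=\infty$, we have $\varepsilon=0$ and $F=\mathrm{KL}$. Distances and the gradient $\nabla$ refer to the coordinates $(w,x)$. The hypothesis $n\delta\ge C$ lets us assume that $\varepsilon$ is below any fixed constant.

**Lemma 1.** *Each split point has an open neighborhood $\mathcal N$ such that, on an event of probability at least $1-\delta$, the following hold throughout $\mathcal N$:*

*(a) $|F-N^2/2|\le C(\varepsilon N+|x|N^2)$.*

*(b) $|\nabla F|\le C(N+\varepsilon)$ and $|\nabla^2F|\le C$.*

*(c) If $|u|\le1$ and $\|D\Gamma u\|_*\le2N$, then*
$$|DF\,u-\langle\Gamma,D\Gamma u\rangle_*|\le C\big(\varepsilon N+(|x|+|u|)N^2\big).$$

**Lemma 2.** *If $\mathcal N$ and $\varepsilon$ are small enough, then on that event the update from each $\theta\in\mathcal N$ is well defined, and*
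$$|\theta^+-\theta|\asymp|\nabla F(\theta)|,\qquad F(\theta)-F(\theta^+)\gtrsim|\theta^+-\theta|^2.$$

We work on this event from now on. After shrinking $\mathcal N$, Lemma 1(a) gives $|F-N^2/2|\le N^2/8+C\varepsilon^2$. Its population version gives
$$N^2/4\le\mathrm{KL}\le N^2.\tag{3}$$
Fix a large constant $L$, and call $\theta$ *active* if $F(\theta)>L^2\varepsilon^2$. On $\mathcal N$, the two lemmas yield
$$\text{active:}\qquad N^2/4\le F\le N^2,\quad N>L\varepsilon,\quad|\theta^+-\theta|\le CN;\tag{4}$$
$$\text{inactive:}\qquad N\le C\varepsilon,\quad|F|\le C\varepsilon^2,\quad|\theta^+-\theta|\le C\varepsilon.\tag{5}$$

An admissible $u$ satisfies $\langle\Gamma,D\Gamma u\rangle_*\ge N^2/R$ and $\|D\Gamma u\|_*\le2N$. Take $L$ large, and take $\mathcal N$ and a constant $s_1>0$ small. Then Lemma 1(c) gives $DF\,u\ge N^2/(2R)$ at every active point, for every admissible $u$ with $|u|\le s_1$.

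Suppose now that $\theta\in\mathcal N$ is active and that $\ell(\theta)\le\lambda N^{1/r}\le s_1$ for some $\lambda>0$. Then
$$|\nabla F|\ge\frac{N^{2-1/r}}{2R\lambda}\ge\frac{F^{1-1/(2r)}}{2R\lambda}.$$
Write $F^+=F(\theta^+)$. Lemma 2 gives
$$F-F^+\ge c\lambda^{-2}F^{2-1/r}.\tag{6}$$
It also gives $|\theta^+-\theta|\lesssim(F-F^+)/|\nabla F|$. If $F^+\ge0$, concavity of $s\mapsto s^{1/(2r)}$ therefore implies
$$|\theta^+-\theta|\le C_0\lambda\big(F^{1/(2r)}-(F^+)^{1/(2r)}\big),\tag{7}$$
where $C_0$ does not depend on $\lambda$.

Along a trajectory, write $x_t,N_t,F_t$ for the values at $\theta^t$. Let $T\le\infty$ be the first inactive time. While the iterates remain in $\mathcal N$, Lemma 2 and the Cauchy–Schwarz inequality give
$$|\theta^t-\theta^s|\le C\sqrt{(t-s)(F_s-F_t)},\qquad s\le t.\tag{8}$$
Monotonicity of $F_t$, together with (4), gives
$$N_t\le2N_s,\qquad s\le t<T.\tag{9}$$

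### A.1 Proof of Theorem 1

The argument applies to any regular split point $\bar\theta\in\mathcal N$. Fix $\lambda$ such that $\ell\le\lambda N^{1/r}$ near $\bar\theta$. Let $\mathcal B\subset\mathcal N$ be any ball about $\bar\theta$ on which $\ell\le\lambda N^{1/r}\le s_1$, and call its radius $4\varrho$.

**Step 1 - Confinement up to time $T$.** Suppose that $t<T$ and $\theta^0,\dots,\theta^t\in\mathcal B$. Sum (7) over the first $t$ steps, and bound the next step by (4) and (9). This gives
$$|\theta^{t+1}-\theta^0|\le C_0\lambda N_0^{1/r}+CN_0.$$
Choose $U$ within distance $\varrho$ of $\bar\theta$, and so small that the right side is at most $\varrho$. By induction, $|\theta^t-\bar\theta|\le2\varrho$ for all $t\le T$.

**Step 2 - The rate before time $T$.** If $t+1<T$, then (6) and convexity of $s\mapsto s^{-(1-1/r)}$ give
$$F_{t+1}^{-(1-1/r)}-F_t^{-(1-1/r)}\ge(1-1/r)F_t^{-(2-1/r)}(F_t-F_{t+1})\ge c.$$
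Hence
$$N_t^2\le4F_t\le Ct^{-r/(r-1)},\qquad1\le t<T.\tag{10}$$

**Step 3 - Stability after time $T$.** Suppose that $t\ge T$ and $\theta^T,\dots,\theta^t\in\mathcal B$. These points are inactive, because $F$ does not increase. By (5) and (8),
$$|\theta^{t+1}-\theta^T|\le C\varepsilon(\sqrt t+1).$$
This is at most $\varrho$ when $t\le c/\varepsilon^2$ and $c,\varepsilon$ are small. By induction, the iterates stay in $\mathcal B$ over this range, and (5) gives $N_t\le C\varepsilon$.

Combining this with (10), we obtain $N_t^2\lesssim t^{-r/(r-1)}+\varepsilon^2$ for $1\le t\le cn\delta$. Proposition 2 and (3) finish the proof. ∎

### A.2 Proof of Theorem 2

The next lemma controls $\ell$ outside the valley.

**Lemma 3.** *Fix $w\in W$ and $\beta>0$. For every sufficiently large $K$, there is $s_0>0$ such that*
$$0<s<s_0,\quad|x|\le s,\quad N(w,x)=Ks^r\quad\Longrightarrow\quad\ell(w,x)\le\beta s.\tag{11}$$

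**Step 1 - Choice of the open set.** Fix $\mathcal N$ around the given split point, and set $\beta=1/(4C_0)$.

For any $w\in W$, take a cell of size $m$ and a solution $(\hat a,\hat v)$ from Proposition 1(c) for the weights of that cell. Fix a unit vector $e$. Put $a_i=s\hat a_ie$ and $B_i=s^2\hat v_iee^\top$ in that cell, and set the other coordinates of $x$ to zero. All entries of $\Gamma$ of degree below $r$ vanish. Thus $N=O(s^r)$ as $s\downarrow0$, while $|x|\ge s|\hat a|$. It follows that, for all large $K$,
$$0\text{ lies in the closure of }\{x:N(w,x)<K|x|^r\}.\tag{12}$$

For positive integers $K,q$, consider the set of $w$ satisfying (12) and (11) with $s_0=1/q$. These sets are semialgebraic and cover $W$, so the union of their interiors has full measure. By Proposition 3, we can choose a regular split point $\theta'=(w',0)\in\mathcal N$, arbitrarily near $\bar\theta$, with $w'$ interior to one of these sets. Fix the corresponding $K$ and $q$.

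Define $\sigma=(N/K)^{1/r}$. On a sufficiently small ball $\mathcal B$ about $\theta'$, we have
$$|x|\le\sigma\quad\Longrightarrow\quad\ell\le\beta\sigma\le s_1,\tag{13}$$
$$\theta\text{ active}\quad\Longrightarrow\quad|\theta^+-\theta|\le CK\sigma^r\le\sigma/8.\tag{14}$$
Apply Appendix A.1 to $\theta'$ and $\mathcal B$. It provides a neighborhood $U$ from which the iterates stay in $\mathcal B$ up to time $T$ and satisfy (10).

By (12), the open set $U\cap\{|x|>\sigma\}$ is nonempty. Let $V$ be an open ball whose closure lies in this set. On $V$, both $|x|$ and $N$ are bounded away from zero. In particular, $T\ge1$ when $\varepsilon$ is small.

**Step 2 - The trajectory is trapped.** Let $\theta^0\in V$ and $t<T$. We claim that $|x_t|\ge\sigma_t/4$.

Let $s\le t$ be the last time at which $|x_s|>\sigma_s$. Such a time exists because $\theta^0\in V$. If $s=t$, the claim is immediate. Otherwise, the step from time $s$ has length at most $\sigma_s/8$, by (14). By (13), the steps from times $s+1,\dots,t-1$ obey (7) with $\lambda=\beta K^{-1/r}$. Their total length is at most
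$$C_0\beta K^{-1/r}F_s^{1/(2r)}\le\sigma_s/4.$$
Therefore $|x_t|\ge\sigma_s/2\ge\sigma_t/4$, where the last inequality uses (9). This proves the claim. Together with (14), it gives
$$N_t\le4^rK|x_t|^r\quad\text{and}\quad|x_{t+1}|\ge|x_t|/2,\qquad t<T.\tag{15}$$

**Step 3 - A trapped trajectory is slow.** Let $t<T$, and suppose that $|x_t|<|x_0|/4$. Let $s$ be the first time at which $|x_s|\le4|x_t|$. Then $1\le s\le t$, and (15) gives $|x_s|>2|x_t|$. By (8), (4) and (15),
$$|x_t|\le|x_s-x_t|\le C\sqrt t\,N_s\le C\sqrt t\,|x_t|^r.$$
Since $x_t\neq0$, we obtain $|x_t|\ge ct^{-1/(2r-2)}$. As $|x_0|$ is bounded below on $V$, in all cases
$$|x_t|\ge c(1+t)^{-1/(2r-2)},\qquad t<T.\tag{16}$$

If $T<\infty$, then (15), (16), Proposition 2 and (5) give
$$cT^{-1/(2r-2)}\le|x_T|\le CN_T^{1/r}\le C\varepsilon^{1/r}.$$
Hence $T\ge c(n\delta)^{1-1/r}$, and $T=\infty$ for population EM. After decreasing $c$, every $t$ in the range of the theorem satisfies $t<T$.

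For these $t$, the bounds (10) and (16) and Proposition 2 show that
$$|x_t|\asymp t^{-1/(2r-2)},\qquad N_t^2\asymp t^{-r/(r-1)}.$$
The claim about $\mathrm{KL}$ follows from (3). Finally, Proposition 2 and (15) give $|b|+|B|\lesssim N^{1/m}\lesssim|x|^2$ along the trajectory. For small $\mathcal B$, this forces $\max_i|a_i|\asymp|x|$, which proves the claim about the means. ∎

## B PROOF OF AUXILIARY RESULTS

Throughout, let $\rho_j=\max_{i\in\mathcal A_j}\max\{|a_i|,|B_i|^{1/2}\}$ and $\rho=\max_j\rho_j$.

### B.1 Proof of Proposition 1

The generating function gives
$$\partial_aH_l=H_{l-1},\qquad\partial_vH_l=\tfrac12\partial_a^2H_l,\qquad H_l(sa,s^2v)=s^lH_l(a,v).$$
Moreover, $l!H_l(\cdot,-1)$ is the probabilists' Hermite polynomial, which has $l$ simple real zeros [17]. The zeros of $H_l(\cdot,1)$ are these numbers multiplied by $\sqrt{-1}$.

**Part (a).** We use Sturm's principle that the heat flow destroys real zeros; see [2], and [12] for its use in Gaussian mixtures. We prove the form that we need.

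*Claim.* Let $g=\sum_{l\le p}\lambda_lH_l$ have real coefficients, with $\lambda_p\ne0$. Then $g=\partial_ag=0$ at no more than $p/2$ points of $\mathbb R^2$.

For every $v$, the polynomial $g(\cdot,v)$ has degree $p$ and the same leading coefficient. Let $Z(v)\in[0,p]$ count its real zeros with multiplicity. If $a_0$ is a real zero of $g(\cdot,v_0)$ of multiplicity $s$, then
$$g(a_0+a,v_0+v)=\sum_{l=s}^p\kappa_lH_l(a,v),\qquad\kappa_s\ne0.$$
Indeed, the $\kappa_l$ can be chosen so that the two sides agree at $v=0$, and a polynomial solution of the heat equation is determined by its values there. Consequently, as $h\downarrow0$,
$$h^{-s}g(a_0+hy,v_0\pm h^2)\to\kappa_sH_s(y,\pm1)$$
locally uniformly in $y\in\mathbb C$.

By Hurwitz's theorem and conjugation symmetry, the $s$ zeros near $a_0$ are all real for $v$ slightly below $v_0$. Exactly $s\bmod2$ of them are real for $v$ slightly above $v_0$. Non-real zeros of $g(\cdot,v_0)$ remain non-real for nearby $v$. Thus $Z$ is a non-increasing step function, and each multiple real zero contributes a drop of $2\lfloor s/2\rfloor\ge2$. The claim follows.

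Now suppose that $\sum_{l=1}^{2q'}\lambda_l\nabla E_l=0$ with $\lambda\ne0$. Then $g=\sum_l\lambda_lH_{l-1}$ has degree at most $2q'-1$, and $g=\partial_ag=0$ at $q'$ distinct points. This contradicts the claim.

**Part (b).** Merge equal pairs by adding their weights, leaving $q'\le q$ distinct pairs. By homogeneity,
$$\sum_i(a_i\partial_{a_i}+2v_i\partial_{v_i})E_l=lE_l=0,\qquad 1\le l\le2q'.$$
The square Jacobian is invertible by (a), so $(a,2v)=0$.

**Part (c).** If $q=2$, take $a=(w_2,-w_1)$, so that $E_1=0$. The equations $E_2=E_3=0$ read
$$\sum_iw_i(a_i^2+v_i)=0,\qquad\sum_iw_i(a_i^3+3a_iv_i)=0.$$
This linear system in $v$ is nonsingular because $a_1\ne a_2$.

Let $q\ge3$, and let $\Omega\subset(0,\infty)^q$ be the set of weights for which a nonzero solution exists.

- *$\Omega$ is nonempty.* Take the weights and nodes of the $q$-point Gauss–Hermite rule, with $v_i=-1$. This rule integrates polynomials of degree at most $2q-1$ exactly [17].
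- *$\Omega$ is closed in $(0,\infty)^q$.* By homogeneity, solutions can be normalized so that $\max_i\max\{|a_i|,|v_i|^{1/2}\}=1$, and this constraint defines a compact set.
- *$\Omega$ is open.* A nonzero solution has $q$ distinct pairs, since otherwise merging would contradict (b). By (a), the Jacobian of the $2q-1$ equations has full row rank there. The implicit function theorem then gives nonzero solutions for all nearby weights.

By connectedness, $\Omega=(0,\infty)^q$. Finally, a solution with $a=0$ has $E_4=\sum_iw_iv_i^2/8=0$, so it is the zero solution. ∎

### B.2 Proof of Proposition 2

A linear relation among the $S_{j\alpha}$ has the form $\sum_jQ_j(y)f(y|\mu_j^*,\Sigma_j^*)=0$ with polynomials $Q_j$. On a generic line through the origin, the Gaussian exponents differ by nonconstant polynomials. Comparing growth at infinity shows that every $Q_j$ vanishes on that line, and hence identically. For each $j$, the polynomials $\partial_\mu^\alpha f/f$ have leading terms $((\Sigma_j^*)^{-1}y)^\alpha$ and are linearly independent. Thus the relation is trivial, and $\langle\cdot,\cdot\rangle_*$ is an inner product.

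We have $\Gamma_{j0}=b_j$. For a unit vector $e$ and $1\le l\le R$,
$$\sum_{|\alpha|=l}\Gamma_{j\alpha}e^\alpha=(\pi_j^*+b_j)\sum_{i\in\mathcal A_j}w_iH_l(a_i^\top e,e^\top B_ie).$$
By Proposition 1(b), the sums on the right cannot vanish for all $e$ and all $l\le2|\mathcal A_j|$ unless $\rho_j=0$. Compactness of $\{\rho_j=1\}$ and homogeneity give $N\gtrsim\rho_j^{2|\mathcal A_j|}$ for small $x$, locally uniformly in $w$.

For a singleton cell, the parts of degree one and two are $\pi_ia_i^\top z$ and $\pi_iz^\top(a_ia_i^\top+B_i)z/2$. They give $N\gtrsim|a_i|+|B_i|$. Hence $\mathcal D\lesssim N$.

The bound $|x|^{2m}\lesssim\mathcal D$ follows from the definition of $\mathcal D$. The bound $N\lesssim|x|$ holds because $\Gamma$ is polynomial and $\Gamma(w,0)=0$. ∎

### B.3 Proof of Proposition 3

**Case 1: $k_*=1$.** Here $b=0$. Take $u=(a_i,2B_i)_i/R$. By homogeneity, $D\Gamma u$ is obtained from $\Gamma$ by multiplying its part of degree $l$ by $l/R\in[1/R,1]$. Parts of different degrees are orthogonal for $\langle\cdot,\cdot\rangle_*$, because the $S_{1\alpha}$ are Hermite polynomials for $p_*$. Thus $u$ is admissible, and $|u|\le|x|\lesssim N^{1/r}$.

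**Case 2: $d=1$.** Suppose that $\ell/N^{1/r}\to\infty$ along a sequence converging to $\bar\theta$. We pass to subsequences freely and construct $u$ cell by cell, writing $v_i=B_i$.

If $\rho_j=0$, set the mean and variance entries of $u$ in cell $j$ to zero. Otherwise, the rescaled pairs $(a_i/\rho_j,v_i/\rho_j^2)$ converge to a nonzero configuration with, say, $q'$ distinct values. Proposition 1(b), applied after merging, gives $N\gtrsim\rho_j^{2q'}$.

By Proposition 1(a), there are bounded vectors $(\hat u_a,\hat u_v)$ solving $DE_l\,\hat u=E_l$ for $1\le l\le2q'$ at the rescaled configurations. Use $(\rho_j\hat u_a,\rho_j^2\hat u_v)$ as the entries of $u$ in this cell. At the original configuration, $DE_l\,u=E_l$ for $1\le l\le2q'$. For $l>2q'$, both sides are $O(\rho_j^{2q'+1})=o(N)$.

Finally, take $u_b=b$. This reproduces $\Gamma_{j0}=b_j$. Since $\Gamma_{jl}=(\pi_j^*+b_j)E_l$ for $l\ge1$, it changes the other entries of $D\Gamma u$ by $b_jE_l=o(N)$. Hence $D\Gamma u=\Gamma+o(N)$ and $|u|\lesssim\rho+|b|\lesssim N^{1/r}$. This is a contradiction.

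**Case 3: General $d$ and $k_*$.** We adapt the curve-selection proof of the Bochnak–Łojasiewicz inequality [6]. Fix $w$. We claim that $\ell\le2|x|$ for all small $x$.

If not, (S2) gives an analytic arc $x(s)$, with $x(0)=0$, on which $\ell>2|x|>0$ for $s>0$. By Proposition 2, $\Gamma(w,x(s))\ne0$ for small $s>0$. Let $p$ and $p'\ge p$ be the orders of vanishing of $x(s)$ and $\Gamma(w,x(s))$. Then $u=s\dot x(s)/p'$ satisfies
$$D\Gamma u=\Gamma+o(N),\qquad|u|=(p/p'+o(1))|x|.$$
This contradicts $\ell>2|x|$.

The semialgebraic sets $\{w:\ell(w,x)\le2|x|\text{ whenever }|x|<1/q\}$, for positive integers $q$, therefore cover $W$. The union of their interiors is open and has full measure. For $w$ in this union, $\ell\le2|x|\lesssim N^{1/r}$ near $(w,0)$. ∎

### B.4 Proof of Lemma 1

**Step 1 - Taylor expansion.** As in [11, 15, 16], we expand within each cell and use the heat equation to replace covariance derivatives by mean derivatives. Let $\psi(\mu,\Sigma)$ be smooth on small closed balls about the true components, and suppose that
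$$\partial_\Sigma\psi[B]=\tfrac12\operatorname{tr}(B\nabla_\mu^2\psi)\quad\text{for all symmetric }B.$$
Then
$$\sum_i\pi_i\psi(\mu_i,\Sigma_i)-\sum_j\pi_j^*\psi(\mu_j^*,\Sigma_j^*)=\sum_{j,\alpha}\Gamma_{j\alpha}\,\partial_\mu^\alpha\psi(\mu_j^*,\Sigma_j^*)+\mathcal R_\psi,\tag{17}$$
where
$$|\mathcal R_\psi|\lesssim\|\psi\|_{C^{R+1}}|x|N,\qquad|D\mathcal R_\psi|\lesssim\|\psi\|_{C^{R+1}}N.\tag{18}$$

To verify this, expand each term to order $R$ in $(a_i,B_i)$. By the heat equation, the formal Taylor series is $\exp(a_i^\top\nabla_\mu+\frac12\nabla_\mu^\top B_i\nabla_\mu)\psi$. Give $a_i$ degree one and $B_i$ degree two. The terms of weighted degree at most $R$ form the sum in (17). The other monomials and the Taylor remainder are $O(\rho^{R+1})$, with $x$-derivatives $O(\rho^{R-1})$, up to the factor $\|\psi\|_{C^{R+1}}$. Since $\rho^{R-1}=\rho^{2m}\lesssim N$ and $\rho^2\le|x|$, (18) follows.

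**Step 2 - The event.** Fix $\eta>0$. On a sufficiently small ball about a true component, the log-density differs from that of the true component by at most $\eta(1+|y|^2)/2$. Derivatives in the parameters contribute only polynomial factors in $y$. Hence a function $M(y)=Ce^{\eta|y|^2}\ge1$ bounds $p_*/p_\theta$ on $\mathcal N$, and bounds the parameter derivatives of $f(y|\mu,\Sigma)/p_*(y)$ up to any fixed order. Choose $\eta$ so that $P_*M^8<\infty$.

Let $\psi_n(\mu,\Sigma)=P_n[f(\cdot|\mu,\Sigma)/p_*]-1$. This function solves the heat equation. It and its derivatives up to the fixed order have mean zero and variance $O(1/n)$. Integrating over the balls and applying the Sobolev embedding gives $\mathbb E\|\psi_n\|_{C^{R+1}}^2\lesssim1/n$. By Markov's inequality, with probability at least $1-\delta$,
$$\|\psi_n\|_{C^{R+1}}+|(P_n-P_*)SS^\top|+|(P_n-P_*)M^4|\le C\varepsilon.\tag{19}$$
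In particular, $P_nM^4\le C$.

**Step 3 - The three estimates.** Put $h=p_\theta/p_*-1$. Applying (17) to $\psi=f(y|\cdot)/p_*(y)$ gives
$$h=\Gamma\cdot S+O(M|x|N),\qquad Dh\,u=(D\Gamma u)\cdot S+O(MN|u|).\tag{20}$$
Thus $|h|\lesssim MN$, and $|Dh\,u|\lesssim MN$ for $u$ as in (c).

For $\psi=\psi_n$, the left side of (17) equals $P_nh$. Hence, for the same $u$,
$$|P_nh|\lesssim\varepsilon N,\qquad|P_nDh\,u|\lesssim\varepsilon N,\qquad|P_n\nabla h|\lesssim\varepsilon.\tag{21}$$

Since $(1+h)^{-1}\le M$, we have $|\log(1+h)-h+h^2/2|\le M|h|^3$. Therefore
$$F=\tfrac12P_nh^2+O(\varepsilon N+N^3).$$
Part (a) follows from (19), (20) and $N\lesssim|x|$.

For (b), write $\nabla F=-P_n\nabla h+P_n[h\nabla h/(1+h)]$. The two terms are $O(\varepsilon)$ and $O(N)$. Differentiating again gives $|\nabla^2F|\lesssim P_nM^4$.

For (c), write
$$DF\,u=-P_nDh\,u+P_n[h\,Dh\,u]-P_n\Big[\frac{h^2Dh\,u}{1+h}\Big].$$
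The first term is $O(\varepsilon N)$ by (21), and the last is $O(N^3)$. By (19) and (20), the middle term is $\langle\Gamma,D\Gamma u\rangle_*+O((\varepsilon+|x|+|u|)N^2)$. ∎

### B.5 Proof of Lemma 2

We use the exponential-family form of EM; see [13]. The label and the observation together form a minimal regular exponential family. Let $\xi$ be its natural parameter, $\Lambda$ its log-partition function, and $\tau=\nabla\Lambda(\xi)$ its mean parameter. Near the split point, $\theta$, $\xi$ and $\tau$ are related by smooth diffeomorphisms, and $\Lambda$ is strongly convex.

The update (1) sets $\tau^+$ equal to the sample average of the conditional expectation of the sufficient statistic. By Fisher's identity,
$$\tau^+=\tau-\nabla_\xi F.$$
By Lemma 1(b), this step is small when $\mathcal N$ and $\varepsilon$ are small. Thus $\theta^+$ is well defined, and $|\theta^+-\theta|\asymp|\nabla F|$.

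The gain in log-likelihood is at least the gain in the expected complete-data log-likelihood [7]. Therefore
$$F(\theta)-F(\theta^+)\ge\Lambda(\xi)-\Lambda(\xi^+)-\langle\nabla\Lambda(\xi^+),\xi-\xi^+\rangle\gtrsim|\theta^+-\theta|^2.$$

For gradient EM with a sufficiently small constant step size, the same two properties follow from the Hessian bound in Lemma 1(b). ∎

### B.6 Proof of Lemma 3

The argument is a quantitative Sard estimate in the style of [20]. It is also related to the study of asymptotic critical values in [14].

Fix $w$ and omit it from the notation. For $s>0$, let
$$J_s=\{N(x):\ |x|\le s,\ N(x)>0,\ \ell(x)>\beta s\}.$$

**Step 1 - The sets $J_s$ have bounded logarithmic length.** By (S3), we can choose semialgebraically, for each $s$ and $\nu\in J_s$, a point $x(s,\nu)$ with $|x|\le s$, $N(x)=\nu$ and $\ell(x)>\beta s$. Put $e(s,\nu)=\Gamma(x(s,\nu))/\nu$, so that $\|e\|_*=1$.

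By (S4), apart from finitely many points, $J_s$ is a union of a bounded number of intervals on which all coordinates of $x$ and $e$ are $C^1$ and monotone in $\nu$. The bound does not depend on $s$. Hence
$$\int_{J_s}|\partial_\nu x|\,d\nu\le Cs,\qquad\int_{J_s}\|\partial_\nu e\|_*\,d\nu\le C.$$

Set $u=\nu\,\partial_\nu x$. Differentiating $\Gamma(x)=\nu e$ gives $D\Gamma u-\Gamma=\nu^2\partial_\nu e$. If $\nu\|\partial_\nu e\|_*\le1/2$, then $u$ is admissible, and so $|u|>\beta s$. Whether or not this condition holds,
$$\frac1\nu\le\frac{|\partial_\nu x|}{\beta s}+2\|\partial_\nu e\|_*.$$
Integration yields $\int_{J_s}d\nu/\nu\le C(2+1/\beta)$ for every $s$.

**Step 2 - Large values of $K$ are not exceptional.** For fixed $K>0$, the set $\{s>0:Ks^r\in J_s\}$ is semialgebraic. It therefore either contains an interval $(0,s_0)$ or is disjoint from one. Call $K$ *exceptional* in the first case. In the second case, (11) holds.

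The exceptional values form a semialgebraic set $\mathcal K$. By Fatou's lemma and the substitution $\nu=Ks^r$,
$$\int_{\mathcal K}\frac{dK}K\le\liminf_{s\downarrow0}\int_{J_s}\frac{d\nu}\nu<\infty.$$
An unbounded semialgebraic subset of $(0,\infty)$ contains a half-line, on which this integral diverges. Hence $\mathcal K$ is bounded, and (11) holds for every sufficiently large $K$. ∎
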